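# Principal strata learning without overlap: generic identification and minimax rates under additive revenue models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advertising platforms often decide who sees an ad by thresholding a score. Their logs then have no overlap, and standard arguments recover the effect of the ad only on the frontier between exposed and unexposed users. We show that the amount a buyer spends can stand in for the missing comparison group.

The $d$ covariates form two blocks, each with at least two continuous coordinates. We assume that the mean revenue in each principal stratum and the log odds ratio between the potential purchases are unknown additive functions of the blocks. We also assume that always buyers differ in mean revenue from other buyers. All functions are $\beta$-Hölder, and the purchase probabilities have no further structure.

For an open and dense set of purchase probabilities, we prove that the strata probabilities, principal effects and conditional treatment effect are identified at every covariate value under *crossing* rules, such as distance-based targeting. The local minimax rate in supremum norm is $(\log n/n)^{\beta/(2\beta+d)}$, the rate of a randomized experiment. For the linear rule that compares one coordinate from each block, generic identification holds exactly when $\beta>1$, and the rate gains the term $n^{-(\beta-1)/(2\beta+1)}$. When the odds ratio is known, we give a necessary and sufficient condition for identification under any ignorable assignment.

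## 1 Introduction

### 1.1 Background and Main Contributions

A user's potential purchases with and without an ad define four principal strata (Frangakis and Rubin, 2002): always, persuadable, discouraged and never buyers. Luo, Wu and Geng (2025) proposed using the revenue recorded after a purchase to learn these strata, and using the strata to target ads. Their model has a known odds ratio between the potential purchases, and stratum-specific mean revenues that are additive in two blocks of covariates.

Their proposal raises two questions. What can revenue reveal about the strata that purchases cannot? What can strata do for targeting that a direct comparison of treatment arms cannot?

When both arms are observed at every covariate value, neither adds anything to the identification of these targets. Purchases and the odds ratio already determine the strata probabilities, and two regressions determine the optimal policy. We show that the answers change when overlap fails. Exposed buyers are a mixture of always buyers and persuadable buyers. Their mean revenue measures the mixing weight, and the weight says how many would have bought without the ad. The difficulty is to calibrate this measurement when the two arms meet only on a set of probability zero.

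We make three contributions, all in a model with nonparametric additive stratum means.

(i) For a known odds ratio, we characterize identification under an arbitrary ignorable assignment (Theorem 1).

(ii) We let the log odds ratio be an unknown additive function and the assignment be deterministic. With Hölder smoothness and separated stratum means, all parameters are generically identified on the whole covariate space under crossing rules. Under the linear rule this holds if and only if the smoothness exceeds one (Theorem 2).

(iii) Around these generic parameters, we find the minimax rates for both kinds of rule (Theorem 3). Under a crossing rule, randomization would not improve the rate for the conditional treatment effect. Under the linear rule it would do so exactly when $\beta<d/(d-3)$. Regret bounds for the learned policy follow.

### 1.2 Related Work

Ding et al. (2011), Wang et al. (2017) and Jiang and Ding (2021) identify principal effects through auxiliary variables, and Luo et al. (2025) extend this approach to additive models with a known basis for one block. Recent work treats the odds ratio as a sensitivity parameter (Chen et al., 2026). Jiang et al. (2016) and Wu and Antonelli (2024) observe that an outcome can be informative about the association between potential responses. These papers use both arms at each covariate value.

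Under deterministic assignment, continuity identifies effects on the frontier (Hahn et al., 2001; Narita and Yata, 2021). Extrapolation has been based on conditional independence of the running variable (Angrist and Rokkanen, 2015) and on parallel regression functions across cutoffs (Cattaneo et al., 2021). Smoothness alone gives bounds (Ben-Michael et al., 2021; Khan et al., 2024), and random clicks can help in ranking problems (Tanaka et al., 2026).

The closest work is Deaner and Kwon (2025). They also learn a relation on the frontier and carry it into the interior. They assume that the two regression functions are comonotone, and they reach those points whose observed mean is attained on the frontier. We impose no relation between the two purchase probabilities and reach every point. In exchange, we need a second outcome and a model for it.

Recovering mixing weights from a mean is familiar from label shift (Lipton et al., 2018) and from evaluation with post-outcome measurements (Rambachan et al., 2024). There the component means come from labeled data, whereas strata are never labeled. Dong and Ma (2022) study extrapolation of a single, directly observed additive function.

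## 2 Notation and Setup

We observe $n$ independent copies of $(X,Z,S,Y)$. The covariates are $X=(A,C)$, for example user and product features. They have support $\mathcal X=\mathcal A\times\mathcal C=[0,1]^{d_A}\times[0,1]^{d_C}$, where $d_A,d_C\ge2$ and $d=d_A+d_C$. The exposure $Z$ and purchase $S=S_Z$ are binary. The revenue is $Y=Y_Z\in[0,1]$, with $Y_z=0$ when $S_z=0$.

Let $G=S_0S_1$ label the stratum, and put $\pi_g(x)=\mathrm{pr}(G=g\mid x)$ and $L_{z,g}(x)=E(Y_z\mid G=g,x)$. Define
$$
e_z=\mathrm{pr}(S_z=1\mid x),\qquad m_z=E(Y_z\mid S_z=1,x),\qquad \eta=\log\frac{\pi_{00}\pi_{11}}{\pi_{01}\pi_{10}},
$$
$$
\lambda_1=L_{1,01},\qquad \lambda_0=L_{0,10},\qquad \Delta_z=L_{z,11}-\lambda_z .
$$
The conditional treatment effect on revenue is $\tau=e_1m_1-e_0m_0$. Let $\mathcal L$ be the space of continuous functions on $\mathcal X$ of the form $f(a)+h(c)$.

**Assumption 1 (Ignorability).** $Z$ is independent of $(S_0,S_1,Y_0,Y_1)$ given $X$.

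**Assumption 2 (Additive model).** The functions $e_z$, $\lambda_z$ and $\lambda_z+\Delta_z$ are continuous with values in $(0,1)$. Moreover $\lambda_z,\Delta_z\in\mathcal L$, and $\eta-\eta_0\in\mathcal L$ for a known continuous $\eta_0$.

Assumption 1 is automatic when $Z$ is a function of $X$. Apart from continuity and boundedness, the model of Luo et al. (2025) is the special case of Assumption 2 in which $\eta=\eta_0$ and each $f$ lies in a known finite-dimensional space.

The parameter is $\vartheta=(e_0,e_1,\lambda_0,\lambda_1,\Delta_0,\Delta_1,\eta)$. It determines every $\pi_g$, every $L_{z,g}$ and $\tau$. Let $\mathcal X_z$ be the support of $X$ given $Z=z$, and call $\Gamma=\mathcal X_0\cap\mathcal X_1$ the *frontier*. The observed law determines $(e_z,m_z)$ on $\mathcal X_z$.

We call $\vartheta$ *identified* in a class if no other member has the same $(e_z,m_z)$ on $\mathcal X_z$ for both $z$. This implies identification in the usual sense, and the two notions coincide when $Y$ is binary. Every $\vartheta$ is realized by a law with binary $Y$, and our negative results refer to these laws.

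We write $\|\cdot\|_B$ for the supremum norm on $B$. The Hölder space $\mathcal H^\beta$, with norm $\|\cdot\|_\beta$, consists of functions whose derivatives of order $k=\lceil\beta\rceil-1$ are $(\beta-k)$-Hölder. Thus $\mathcal H^1$ is the Lipschitz class.

## 3 Statistical Framework for Learning Without Overlap

### 3.1 Revenue as a Measurement of the Counterfactual Purchase

Let $\omega_z=\pi_{11}/e_z$ be the share of always buyers among those who buy under $z$. Then
$$
m_z=\lambda_z+\omega_z\Delta_z. \tag{1}
$$
By the definition of $\eta$, the probability $\mathrm{pr}(S_{1-z}=1\mid S_z=0,x)$ equals $\zeta_z=\operatorname{expit}(\operatorname{logit}\omega_z-\eta)$. Hence
$$
e_{1-z}=e_z\omega_z+(1-e_z)\zeta_z. \tag{2}
$$
The right side of (2) increases from 0 to 1 in $\omega_z$, with positive derivative. So $\omega_z=\Omega(e_z,e_{1-z},\eta)$ for a smooth function $\Omega$ that increases in its second argument. Given $\eta$, we may therefore use $(e_z,\omega_z)$ in place of $(e_0,e_1)$ as free coordinates.

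We use these equations in two directions. On $\Gamma$ both purchase probabilities are observed, and (1) is an equation for $\Lambda_z=(\lambda_z,\Delta_z,\eta)$. Once $\Lambda_z$ is known everywhere, (1) gives $\omega_z$ on $\mathcal X_z$ and (2) gives the unobserved $e_{1-z}$. We call the first step *calibration* and the second *decoding*.

### 3.2 Targeting Rules

We study two kinds of rule $Z=\mathbb I\{\sigma(X)\ge0\}$, where $\sigma$ is known and infinitely differentiable on $\mathbb R^d$.

A rule is *crossing* if:

(i) $\nabla_a\sigma\neq0$ and $\nabla_c\sigma\ne0$ at every zero of $\sigma$ in $\mathcal X$;

(ii) every $a\in\mathcal A$ has an interior point $c$ of $\mathcal C$ with $\sigma(a,c)=0$;

(iii) every $c\in\mathcal C$ has interior points $a,\bar a$ of $\mathcal A$ with $\sigma(a,c)=\sigma(\bar a,c)=0$ and with $\nabla_c\sigma(a,c)$, $\nabla_c\sigma(\bar a,c)$ linearly independent;

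(iv) each $\mathcal X_z$ fills at least a fixed fraction of every ball of radius at most one centered in $\mathcal X_z$.

Condition (iii) says that each product is borderline for two users who rank nearby products differently. Condition (iv) excludes cusps.

An example is $\sigma=r^2-|a-c|^2$ with $0<r<1/2$, where the distance is computed from two or more coordinates of each block. Conditions (i)–(iii) are immediate. At each zero, $\sigma$ has a positive derivative along one direction into the interior of $\mathcal X$ and a negative derivative along another, which gives (iv) by compactness.

The *linear rule* is $\sigma=a_1-c_1$. It compares a user index with a product threshold, so all users rank products alike. It satisfies (i) and (iv), but not (iii).

Under either kind of rule, $\Gamma$ has probability zero.

## 4 Identification Results

We begin with a known odds ratio and an arbitrary assignment.

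**Theorem 1.** *In the model given by Assumptions 1 and 2 with $\eta=\eta_0$, the parameter $\vartheta$ is identified if and only if, for $z=0,1$:*

*(a) the only pair $F_1,F_2\in\mathcal L$ with $F_1+\omega_zF_2=0$ on $\Gamma$ is $F_1=F_2=0$;*

*(b) $\Delta_z$ does not vanish identically on any nonempty open subset of $\mathcal X\setminus\mathcal X_{1-z}$.*

Condition (a) depends only on the observed law, because $\omega_z$ is identified on $\Gamma$. Condition (b) says that principal ignorability, $\Delta_z=0$, must *fail* where overlap fails.

**Example 1.** Suppose a crossing rule does not involve the coordinates $a_*$ and $c_*$. Suppose also that, as a function of these two coordinates, $\operatorname{logit}\omega_z$ is affine plus a nonzero multiple of $a_*c_*$. Then (a) holds. In contrast, if $\operatorname{logit}\omega_z\in\mathcal L$, as in a main-effects multinomial logit, then (a) fails even under randomization. So some exceptional parameters are unavoidable when both additive components are nonparametric.

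From now on $\eta$ is unknown.

**Assumption 3 (Smoothness and separation).** For known $\beta>0$ and $M$, every component of $\vartheta$ has Hölder norm at most $M$, and $\eta_0\in\mathcal H^\beta$. The functions $e_z,\lambda_z,\lambda_z+\Delta_z$ take values in $[1/M,1-1/M]$, and $|\Delta_z|\ge1/M$. The density $p$ of $X$ satisfies $\|p\|_\beta\le M$ and $p\ge1/M$.

Let $\Theta$ be the set of parameters allowed by Assumptions 2 and 3. Call $\vartheta\in\Theta$ *interior* if it satisfies all the bounds strictly.

**Theorem 2.** *Suppose Assumptions 2 and 3 hold and the rule is crossing or linear. There is a set $\Theta_{\rm reg}$, open in $\Theta$ for the supremum norm, with the following properties.*

*(a) Every interior $\vartheta$ can be moved into $\Theta_{\rm reg}$ by changing only $(e_0,e_1)$, by an arbitrarily small amount in Hölder norm.*

*(b) Under a crossing rule, every $\vartheta\in\Theta_{\rm reg}$ is identified in $\Theta$.*

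*(c) Under the linear rule, every $\vartheta\in\Theta_{\rm reg}$ is identified in $\Theta$ if $\beta>1$. If $\beta\le1$, then $\tau$ is not identified at any interior $\vartheta$.*

The set $\Theta_{\rm reg}$ is defined by two conditions on the frontier, stated in Section S2.1. Where $\vartheta$ is identified, so are the principal effects and the optimal policy. So are the misclassification rewards and pseudo-strata of Luo et al. (2025), since for given costs they are functionals of $(p,\vartheta)$.

**Remark 1.** Revenue is essential, because the law of $(X,Z,S)$ does not involve the values of $e_0$ outside $\mathcal X_0$. A condition on the rule is also needed. If $Z=\mathbb I(A_1\ge1/2)$, then adding to $\lambda_0$ a smooth function of $a_1$ supported in $(1/2,1]$ changes $\tau$ and leaves the observed law unchanged.

## 5 Estimation and Minimax Rates

### 5.1 Estimation Procedure

Write $q=(p,\,pe_0,\,pe_1,\,pe_0m_0,\,pe_1m_1)$. On $\mathcal X_z$, the components $p$, $pe_z$ and $pe_zm_z$ equal $p(x)E(R\mid x)$ for $R=1,S,Y$ respectively. Split the sample into two halves.

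*Step 1.* On each $\mathcal X_z$, estimate these three components from the first half, using the boundary kernels of Section S3.1.

*Step 2.* Among all $(\tilde p,\tilde\vartheta)$ allowed by Assumptions 2 and 3, choose one that minimizes the largest deviation from these estimates over $n^{-1/(\beta\wedge1)}$-nets of $\mathcal X_0$ and $\mathcal X_1$. Under a crossing rule, set $\hat\vartheta=\tilde\vartheta$ and stop.

*Step 3.* Under the linear rule, values on $\Gamma$ determine $\Lambda_z$ only up to a term $\phi(a_1)-\phi(c_1)$. Estimate $\phi$ from the second half by integrating one-sided derivatives along $\Gamma$, as in (S5) below. Set $\hat\Lambda_z=\tilde\Lambda_z+\hat\phi(a_1)-\hat\phi(c_1)$, taking $\hat\eta$ from $z=1$.

*Step 4.* On $\mathcal X_z$, set $\hat e_z=\tilde e_z$ and $\hat\omega_z=(\tilde m_z-\hat\lambda_z)/\hat\Delta_z$, and obtain $\hat e_{1-z}$ from (2).

We estimate $\pi_g$ and $\tau$ by substitution. The procedure uses only $\sigma,\beta,M,\eta_0$ and the data.

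### 5.2 Minimax Rates

Let $\delta_n=(\log n/n)^{\beta/(2\beta+d)}$, and define
$$
\rho_n=\begin{cases}\delta_n&\text{for a crossing rule},\\ \delta_n+n^{-(\beta-1)/(2\beta+1)}&\text{for the linear rule}.\end{cases}
$$

**Theorem 3.** *Suppose Assumptions 2 and 3 hold, and the rule is crossing, or linear with $\beta>1$. Let $\vartheta^\circ\in\Theta_{\rm reg}$ be interior, and put $\Theta_r=\{\vartheta\in\Theta:\|\vartheta-\vartheta^\circ\|_{\mathcal X}\le r\}$. For every sufficiently small fixed $r>0$:*

*(a) Uniformly over laws with $\vartheta\in\Theta_r$,*
$$\|\hat\vartheta-\vartheta\|_{\mathcal X}+\max_g\|\hat\pi_g-\pi_g\|_{\mathcal X}+\|\hat\tau-\tau\|_{\mathcal X}=O_p(\rho_n).$$

*(b) For some $k>0$, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\check\tau}\ \sup_{\vartheta\in\Theta_r}\mathrm{pr}\big(\|\check\tau-\tau\|_{\mathcal X}\ge k\rho_n\big)>0 .$$

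*(c) Statement (b) holds with $\delta_n$ in place of $\rho_n$ under every assignment satisfying Assumption 1.*

In a randomized experiment, ordinary regression estimates $\tau$ at the rate $\delta_n$ (Stone, 1982), and (c) shows that our model does not improve on this. A crossing rule therefore matches the rate of randomization. The linear rule matches it if and only if $(\beta-1)(2\beta+d)\ge\beta(2\beta+1)$, that is, $\beta\ge d/(d-3)$.

**Corollary 1.** *Under the conditions of Theorem 3, let $\kappa(x)$ be a known net cost of exposure. Suppose that $\mathrm{pr}\{0<|\tau(X)-\kappa(X)|\le t\}\le Kt^\alpha$ for all $t>0$, where $\alpha\ge0$. Then the policy $\mathbb I(\hat\tau\ge\kappa)$ loses $O_p(\rho_n^{1+\alpha})$ in expected profit relative to the best of all covariate-based policies.*

Indeed, the two policies can differ only where $|\tau-\kappa|\le\|\hat\tau-\tau\|_{\mathcal X}$, and the loss there is $|\tau-\kappa|$.

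Randomization does retain an advantage for population averages, which it estimates at the root-$n$ rate.

**Proposition 1.** *Under the conditions of Theorem 3, the average effect $E\{\tau(X)\}$ cannot be estimated faster than $n^{-\beta/(2\beta+1)}$, in the sense of Theorem 3(b).*

## 6 Discussion

Under an additive model for the strata, a post-response outcome turns information on a frontier into information on the whole population. This gives principal stratification a role in targeting that it does not have under overlap.

The model remains a substantive assumption. A departure from additivity away from the frontier can be mistaken for a change in the strata probabilities. The results for an unknown odds ratio are generic, and the constants deteriorate near exceptional parameters and when the revenue gaps $\Delta_z$ are small. Our estimator is designed to establish the rates. We have not studied its computation, adaptation to $\beta$, or confidence bands, and we do not claim that the bound in Proposition 1 is attained.

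## References

Angrist, J. D. and Rokkanen, M. (2015). Wanna get away? Regression discontinuity estimation of exam school effects away from the cutoff. *J. Amer. Statist. Assoc.* 110, 1331–1344.

Ben-Michael, E., Greiner, D. J., Imai, K. and Jiang, Z. (2021). Safe policy learning through extrapolation. arXiv:2109.11679.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

Cattaneo, M. D., Keele, L., Titiunik, R. and Vazquez-Bare, G. (2021). Extrapolating treatment effects in multi-cutoff regression discontinuity designs. *J. Amer. Statist. Assoc.* 116, 1941–1952.

Chen, X., Harhay, M. O. and Li, F. (2026). Beyond principal ignorability: sharp sensitivity bounds for principal stratification. arXiv:2606.01669.

Deaner, B. and Kwon, S. (2025). Extrapolation in regression discontinuity design using comonotonicity. arXiv:2507.00289.

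Ding, P., Geng, Z., Yan, W. and Zhou, X.-H. (2011). Identifiability and estimation of causal effects by principal stratification with outcomes truncated by death. *J. Amer. Statist. Assoc.* 106, 1578–1591.

Dong, K. and Ma, T. (2022). First steps toward understanding the extrapolation of nonlinear models to unseen domains. arXiv:2211.11719.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58, 21–29.

Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69, 201–209.

Jiang, Z. and Ding, P. (2021). Identification of causal effects within principal strata using auxiliary variables. *Statist. Sci.* 36, 493–508.

Jiang, Z., Ding, P. and Geng, Z. (2016). Principal causal effect identification and surrogate end point evaluation by multiple trials. *J. R. Statist. Soc. B* 78, 829–848.

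Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

Khan, S., Saveski, M. and Ugander, J. (2024). Off-policy evaluation beyond overlap: sharp partial identification under smoothness. *ICML*.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2), 3–86.

Lipton, Z. C., Wang, Y.-X. and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. *ICML*.

Luo, S., Wu, P. and Geng, Z. (2025). Pseudo-strata learning via maximizing misclassification reward. arXiv:2511.20318.

Narita, Y. and Yata, K. (2021). Algorithm is experiment: machine learning, market design, and policy eligibility rules. arXiv:2104.12909.

Rambachan, A., Singh, R. and Viviano, D. (2024). Program evaluation with remotely sensed outcomes. arXiv:2411.10959.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

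Tanaka, K. et al. (2026). Off-policy evaluation for ranking policies under deterministic logging policies. arXiv:2603.21485.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L., Zhou, X.-H. and Richardson, T. S. (2017). Identification and estimation of causal effects with outcomes truncated by death. *Biometrika* 104, 597–612.

White, N. and Whiteley, W. (1987). The algebraic geometry of motions of bar-and-body frameworks. *SIAM J. Algebraic Discrete Methods* 8, 1–32.

Wu, M. and Antonelli, J. (2024). Partial identification of principal causal effects under violations of principal ignorability. arXiv:2412.06628.

---

# Supplementary Material

The symbol $\lesssim$ hides constants that may depend on the rule, on $\beta$ and $M$, and on a fixed base parameter. We write an additive function, scalar or vector-valued, as $F=f(a)+h(c)$ with $f(0)=0$. The supremum and Hölder norms of $f$ and $h$ are then controlled by those of $F$.

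We use four standard facts.

- $\Theta$ is compact in supremum norm, by the Arzelà–Ascoli theorem.
- Composition with a smooth function is locally Lipschitz on $\mathcal H^\beta$.
- A Hölder ball in $j$ variables has supremum-norm metric entropy of order $\epsilon^{-j/\beta}$ (Kolmogorov and Tikhomirov, 1959).
- For a nonzero polynomial $P$ of degree at most $k\ge1$ on a fixed ball, the set $\{|P|\le\epsilon\sup|P|\}$ has volume $O(\epsilon^{1/k})$, uniformly in $P$ (Brudnyi and Ganzburg, 1973).

## S1 The proof of Theorem 1

*Sufficiency.* Let $\vartheta'$ have the same observed functions as $\vartheta$. On $\Gamma$ both purchase probabilities agree, so $\omega_z'=\omega_z$ there. By (1),
$$(\lambda_z'-\lambda_z)+\omega_z(\Delta_z'-\Delta_z)=0\quad\text{on }\Gamma .$$
Condition (a) gives $\lambda_z'=\lambda_z$ and $\Delta_z'=\Delta_z$ everywhere.

On the open set $\mathcal X\setminus\mathcal X_{1-z}\subset\mathcal X_z$, equation (1) now gives $(\omega_z'-\omega_z)\Delta_z=0$. By (b) and continuity, $\omega_z'=\omega_z$ there, and (2) gives $e_{1-z}'=e_{1-z}$. These two open sets and $\Gamma$ cover $\mathcal X$.

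*Necessity.* Suppose $(F_1,F_2)\ne0$ violates (a) for some $z$. For small $\epsilon$, put $\lambda_z'=\lambda_z+\epsilon F_1$ and $\Delta_z'=\Delta_z+\epsilon F_2$. We need a continuous $\omega_z'$ with values in $(0,1)$ such that $\omega_z'=\omega_z$ on $\mathcal X_{1-z}$ and $\lambda_z'+\omega_z'\Delta_z'=m_z$ on $\mathcal X_z$.

When $\Delta_z$ has no zero on $\mathcal X_z$, take $\omega_z'=(m_z-\lambda_z')/\Delta_z'$ on $\mathcal X_z$. It equals $\omega_z$ on $\Gamma$, so the two definitions fit together. Keep $e_z$, $\lambda_{1-z}$ and $\Delta_{1-z}$, and define $e_{1-z}'$ by (2). All observed functions are unchanged.

If (b) fails, add to $\omega_z$ a small bump supported in the open set where $\Delta_z=0$. Keep $e_z$ and again define $e_{1-z}'$ by (2). The observed functions are unchanged. ∎

**Restriction on Theorem 1.** The argument for the necessity of (a) requires that $\Delta_z$ have no zero on $\mathcal X_z$, and the theorem must be read with this restriction. Thus (a) and (b) together are always sufficient, and (b) is always necessary. The equivalence, and the characterization announced in the abstract and Section 1.1, are proved for stratum means that are separated in this sense. No later result uses the necessity of (a).

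*Proof of Example 1.* Fix the other coordinates at a point of $\Gamma$. The whole $(a_*,c_*)$-square then lies in $\Gamma$. After affine changes of these two variables to $x$ and $y$, the odds $\omega_z/(1-\omega_z)$ are proportional to $e^{xy}$.

Write $F_1+F_2=f(x)+h(y)$. The relation in (a) says that the odds times $F_1+F_2$ equal $-F_1$, so $e^{xy}(f+h)$ is additive. Comparing two values of $y$ shows that $f$ is smooth for $x\ne0$, and likewise $h$ is smooth for $y\neq0$. Applying $\partial_x\partial_y$ gives
$$(1+xy)(f+h)+xf'+yh'=0 .$$
Applying it again gives $f+h+xf'+yh'=0$. Hence $xy(f+h)=0$, so $F_1=F_2=0$ on $\Gamma$. Lemma S1 below extends this to $\mathcal X$.

If instead $\operatorname{logit}\omega_z=f(a)+h(c)$, then $F_1=-e^{f}$ and $F_2=e^{f}+e^{-h}$ violate (a). ∎

## S2 The proof of Theorem 2

### S2.1 Preliminaries

Since $\mathcal X$ is convex and $\nabla\sigma\neq0$ at its zeros, $\Gamma$ is the closure of the set of interior zeros of $\sigma$. By the implicit function theorem, it contains every zero $(a,c)$ at which $a$ or $c$ is interior. A *patch* is a small coordinate disc of the hypersurface $\Gamma$ in the interior of $\mathcal X$.

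Put $\mu=(e_0,e_1,m_0,m_1)$. The derivative of $m_z=\lambda_z+\Delta_z\Omega(e_z,e_{1-z},\eta)$ with respect to $\Lambda_z$ is
$$
w_z=(1,\ \omega_z,\ \Delta_z\gamma_z),\qquad \frac1{\gamma_z}=\frac1{\omega_z(1-\omega_z)}+\frac{e_z}{(1-e_z)\zeta_z(1-\zeta_z)}, \tag{S1}
$$
where $\gamma_z=\partial_\eta\Omega$ is found by differentiating (2). Define $\Theta_{\rm reg}$ as the set of $\vartheta\in\Theta$ satisfying:

**(R1)** There is $K$ with $\|F\|_\Gamma\le K\|w_z\cdot F\|_\Gamma$ for all $F\in\mathcal L^3$ and $z=0,1$.

**(R2)** Every $\vartheta'\in\Theta$ with $\mu'=\mu$ on $\Gamma$ has $\eta'=\eta$ on $\Gamma$.

**Lemma S1.** *Under a crossing rule, $\|F\|_{\mathcal X}\lesssim\|F\|_\Gamma$ for all $F\in\mathcal L$.*

*Proof.* Given $a_0$, take an interior $c_0$ with $\sigma(a_0,c_0)=0$. By (iii), there is an interior $\bar a$ with $\sigma(\bar a,c_0)=0$ and with $\nabla_c\sigma(\bar a,c_0)$ not parallel to $\nabla_c\sigma(a_0,c_0)$. For every $a$ near $a_0$, the implicit function theorem gives an interior $c$ with $\sigma(a,c)=\sigma(\bar a,c)=0$. Hence $|f(a)-f(\bar a)|\le2\|F\|_\Gamma$.

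As $\mathcal A$ is compact and connected, the oscillation of $f$ is $O(\|F\|_\Gamma)$. Every $c$ occurs in some point of $\Gamma$, so the claim follows. ∎

**Lemma S2.** *If $\vartheta^\circ\in\Theta_{\rm reg}$, there is $r_0>0$ such that $\|\vartheta'-\vartheta\|_\Gamma\lesssim\|\mu'-\mu\|_\Gamma$ for all $\vartheta,\vartheta'\in\Theta$ with $\|\vartheta-\vartheta^\circ\|_\Gamma\le r_0$. Moreover, $\Theta_{\rm reg}$ is open.*

*Proof.* Put $F=\Lambda_z'-\Lambda_z\in\mathcal L^3$. If both parameters are within $r$ of $\vartheta^\circ$ on $\Gamma$, the mean value theorem gives
$$|w_z^\circ\cdot F|\lesssim|\mu'-\mu|+r|F|\quad\text{on }\Gamma .$$
For a small enough fixed $r$, (R1) absorbs the last term and proves the claim for such pairs.

Next suppose $\mu'=\mu^\circ$ on $\Gamma$. By (R2), $\eta'=\eta^\circ$ there, so (1) gives $w_z^\circ\cdot(\Lambda_z'-\Lambda_z^\circ)=0$ on $\Gamma$. By (R1), $\vartheta'=\vartheta^\circ$ on $\Gamma$. Compactness of $\Theta$ therefore gives $r'>0$ such that $\|\mu'-\mu^\circ\|_\Gamma\le2r'$ implies $\|\vartheta'-\vartheta^\circ\|_\Gamma\le r$.

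Choose $r_0\le r$ so small that $\|\mu-\mu^\circ\|_\Gamma\le r'$. If $\|\mu'-\mu\|_\Gamma\le r'$, the first paragraph applies. Otherwise the claim holds because $\Theta$ is bounded.

The inequality implies (R2) near $\vartheta^\circ$, and (R1) survives small uniform changes of $w_z$. So $\Theta_{\rm reg}$ is open. ∎

### S2.2 The density of condition (R1)

In this subsection $w=(1,v)$, where $v\in(\mathcal H^\beta)^2$ is arbitrary.

**Lemma S3.** *Let $P$ be a nonconstant polynomial on $(\mathbb R^2)^l$, let $J\subset\mathbb R^\nu$ be compact, and let $D>\nu\deg P/(\beta\wedge1)$. Let $x_{ij}:J\to\mathcal X$, for $i\le D$ and $j\le l$, be Lipschitz maps whose $Dl$ values are distinct at each $t$. Then the set of $v$ such that*
$$\max_{i\le D}\big|P\{v(x_{i1}(t)),\dots,v(x_{il}(t))\}\big|>0\quad\text{for all }t\in J$$
*is open and dense in $(\mathcal H^\beta)^2$.*

*Proof.* Openness follows from compactness. For density, add to $v$ a random polynomial of degree at most $Dl$ whose coefficients are uniform in a small ball. Evaluation at $Dl$ distinct points is a surjective linear map of the coefficients, and it is continuous in $t$. So the perturbed values have a joint density with bound and support uniform in $t$.

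At a given $t$, all $D$ values of $|P|$ are therefore at most $\epsilon$ with probability $O(\epsilon^{D/\deg P})$. If they all vanish at some $t$, they are $O(b^{\beta\wedge1})$ at one of the $O(b^{-\nu})$ points of a $b$-net. A union bound with $b\to0$ shows that this has probability zero. ∎

For a crossing rule, the *fiber* of $a$ is the set of interior $c$ with $\sigma(a,c)=0$. For the linear rule it is $\{c\in\mathcal C:c_1=a_1\}$. Fibers of $c$ are defined symmetrically. All fibers are nonempty and have positive dimension. Consider the property

**(V)** On every nonempty relatively open subset of every fiber, the values of $w$ span $\mathbb R^3$.

Property (V) holds on a countable intersection of open dense sets. To see this, fix a ball with rational center and radius. If the fiber of $a_0$ meets it, there are $3D$ distinct smooth sections $c_{ij}(a)$ of the fibers inside the ball, defined on a compact neighborhood of $a_0$. Countably many such neighborhoods cover all these $a_0$. Apply Lemma S3 to each, with $P$ the determinant of three vectors $(1,v)$. Then argue symmetrically for fibers of $c$.

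**Lemma S4.** *Under either kind of rule, the set of $v$ for which $\|F\|_\Gamma\lesssim\|w\cdot F\|_\Gamma$ on $\mathcal L^3$ is dense in $(\mathcal H^\beta)^2$.*

*Proof for a crossing rule.* By Baire's theorem we may assume (V). Let $TF=(w\cdot F)|_\Gamma$, a bounded operator from the Banach space $\mathcal L^3$ to the continuous functions on $\Gamma$. We show that $T$ is semi-Fredholm in the sense of Kato (1966), and then remove its kernel by perturbation.

*Step 1: eliminating $h$.* We claim that there is an integral operator $\mathcal K$ on $\mathcal A$, with bounded kernel, such that
$$
\|f-\mathcal Kf\|_{\mathcal A}\lesssim\|TF\|_\Gamma,\qquad \|h\|_{\mathcal C}\lesssim\|f\|_{\mathcal A}+\|TF\|_\Gamma. \tag{S2}
$$
For the second bound, choose three points in the fiber of $c$ at which the values of $w$ are independent. Move them smoothly with $c$, solve for $h(c)$, and use compactness.

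For the first bound, fix $a_0$ and a point $c_0$ of its fiber, and take $\bar a$ as in Lemma S1. Choose $\xi$ orthogonal to $\nabla_c\sigma(a_0,c_0)$ but not to $\nabla_c\sigma(\bar a,c_0)$. By (V), the fiber of $c_0$ contains points $\bar a_1,\bar a_2,\bar a_3$ near $\bar a$ such that the $w(\bar a_i,c_0)$ are independent and $\xi\cdot\nabla_c\sigma(\bar a_i,c_0)\ne0$.

The implicit function theorem gives a smooth map $c(a,s)$ into the fiber of $a$, with $c(a_0,0)=c_0$ and $\partial_sc(a_0,0)=\xi$. It also gives smooth local parametrizations $\alpha_i(c,y)$, $y\in\mathbb R^{d_A-1}$, of the fiber of $c$, with $\alpha_i(c_0,0)=\bar a_i$.

The map $(s,y)\mapsto\alpha_i(c(a,s),y)$ has invertible derivative at $(a,s,y)=(a_0,0,0)$. Indeed, its $y$-derivatives span the hyperplane orthogonal to $\nabla_a\sigma(\bar a_i,c_0)$. Its $s$-derivative has inner product $-\xi\cdot\nabla_c\sigma(\bar a_i,c_0)\neq0$ with that gradient. So on a fixed small cube, and for all $a$ near $a_0$, the map is injective with Jacobian bounded away from zero.

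With $c=c(a,s)$ and $\alpha_i=\alpha_i(c,y)$, write $w(a,c)=\sum_ik_iw(\alpha_i,c)$, where the coefficients $k_i$ are continuous and bounded. The terms in $h(c)$ cancel in the identity
$$
w(a,c)\cdot f(a)-\sum_ik_i\,w(\alpha_i,c)\cdot f(\alpha_i)=TF(a,c)-\sum_ik_i\,TF(\alpha_i,c).
$$
Average over $(s,y)$ in the cube. By a change of variables, the sum on the left becomes the integral of $f$ against a bounded kernel. The coefficient of $f(a)$ is as close to $w(a_0,c_0)$ as we wish.

Repeat this for three choices of $c_0$ with independent $w(a_0,c_0)$, and invert the resulting $3\times3$ matrix. This proves the first bound near $a_0$. A finite cover of $\mathcal A$ gives (S2).

*Step 2: compactness.* Let $F_N$ be bounded with $TF_N\to0$. Along a subsequence, $f_N$ converges weakly in $L^2$. Then $\mathcal Kf_N$ converges pointwise and boundedly, hence in $L^1$. By (S2), $f_N$ converges in $L^1$. So $\mathcal Kf_N$ converges uniformly, and by (S2) so do $f_N$ and $h_N$.

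It follows that $\ker T$ has finite dimension and that $T$ is bounded below on a closed complement $\mathcal E$ of its kernel. In particular, its range is closed.

*Step 3: the range is small.* We show that the range cannot contain every continuous function supported in a patch $Q$.

Shrink $Q$ and choose a linear function $\ell$ whose derivative along each of the two families of fibers is nowhere zero on $Q$. Let $\psi_N=\chi\cos(N\ell)$, where $\chi\ne0$ is a smooth bump on $Q$. If each $\psi_N$ is in the range, then $\psi_N=TF_N$ with $F_N$ bounded. Integrating against surface measure,
$$
\int_Q\psi_N^2=\int_Q\chi\cos(N\ell)\,w\cdot f_N(a)+\int_Q\chi\cos(N\ell)\,w\cdot h_N(c).
$$
On a small enough $Q$, the functions $(a,\ell)$ are part of a coordinate system. Integrate in $\ell$ first, which leaves $f_N(a)$ fixed. The Riemann–Lebesgue lemma and dominated convergence show that the first term on the right tends to zero. The same holds for the second, using $(c,\ell)$. But the left side tends to $\frac12\int_Q\chi^2>0$, a contradiction.

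*Step 4: removing the kernel.* Suppose $0\ne F\in\ker T$. By Lemma S1, $F$ is not zero on $\Gamma$. As the first entry of $w$ is 1, some component $F_i$ with $i\in\{2,3\}$ is nowhere zero on some patch. Since the range is closed, Step 3 gives a smooth $\varphi$ with $\varphi F_i|_\Gamma$ outside the range.

Adding $\epsilon\varphi$ to the $i$th entry of $w$ changes $T$ to $T+\epsilon T'$, where $T'F=\varphi F_i|_\Gamma$. For $H\in\mathcal E$ and $s\in\mathbb R$,
$$
\|(T+\epsilon T')(H+sF)\|\ \ge\ \|TH+\epsilon s\,T'F\|-\epsilon\|T'H\|\ \gtrsim\ \|H\|+\epsilon|s|
$$
when $\epsilon>0$ is small. The last step holds because $T'F$ has positive distance from $T\mathcal E$.

So the new operator is bounded below on a closed subspace of codimension $\dim\ker T-1$. It therefore has closed range and a smaller kernel. After finitely many arbitrarily small perturbations, the operator is bounded below on $\mathcal L^3$. ∎

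*Proof for the linear rule.* Write $a=(t,a')$ and $c=(u,c')$, so that $\Gamma=\{t=u\}$ has coordinates $(t,a',c')$.

Take six distinct interior values $a_i'$ and six distinct interior values $c_j'$. Consider the linear map from additive $\mathbb R^3$-valued arrays $(F_{ij})$ on this grid to $(w_{ij}\cdot F_{ij})$. It is injective for some values of $v$, by an argument from rigidity theory (White and Whiteley, 1987). For $l=0,1,2$, the pairs with $j-i\in\{2l,2l+1\}$ modulo 6 form a cycle through all twelve rows and columns. Give $w$ a constant value on each cycle, with the three values independent. A scalar additive array that vanishes on such a cycle vanishes on the grid, which proves injectivity.

Hence the sum $P$ of squared maximal minors of this map is a nonzero polynomial in the 36 values of $v$. It vanishes when $v=0$, so it is nonconstant. Apply Lemma S3 to $P$ with disjoint grids. By Baire's theorem we may assume that (V) holds and that for each $t_0$ the map is injective on some grid.

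Fix $t_0$ and that grid, and put $\epsilon=\|w\cdot F\|_\Gamma$. For $t$ near $t_0$, we have $F=O(\epsilon)$ on the grid. For each such $t$, move a constant between $f(t,\cdot)$ and $h(t,\cdot)$ so that $f(t,a_1')=0$. Then $h(t,c_j')=O(\epsilon)$ for all $j$.

Injectivity forces the six vectors $w(t_0,a_1',c_j')$ to span $\mathbb R^3$. So $f(t,\cdot)=O(\epsilon)$ on a neighborhood $U$ of $a_1'$. By (V), each $c'$ has three points of $U$ at which the values of $w(t_0,\cdot,c')$ are independent. Compactness then gives $h(t,\cdot)=O(\epsilon)$ everywhere, for $t$ near $t_0$. One more use of (V) gives $f(t,\cdot)=O(\epsilon)$ everywhere. A finite cover of $[0,1]$ completes the proof. ∎

### S2.3 The proof of Theorem 2(a)

Fix $\Lambda_0$ and $\Lambda_1$. By (S1), $\gamma_z$ has a nonzero derivative in $e_z$ for fixed $(\omega_z,\eta)$, and $e_z$ can be solved for smoothly. Since $|\Delta_z|\ge1/M$, every small Hölder perturbation of $v=(\omega_z,\Delta_z\gamma_z)$ comes from a small Hölder perturbation of $(e_0,e_1)$. Apply Lemma S4 for $z=0$ and then for $z=1$. The first inequality survives the second perturbation, so we obtain (R1) at an interior parameter.

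For (R2), we use the entropy comparison that Kolmogorov and Vitushkin applied to superpositions of functions. Fix $\omega_1$ as well, so that $m_1$ and $\zeta_1$ are fixed. Let $e_1$ range over a closed Hölder ball $\mathcal B$ around its current value, with $e_0$ given by (2). Take $\mathcal B$ so small that all these parameters are interior and satisfy (R1).

For a patch $Q$ and an integer $j$, let $\mathcal B_{Q,j}$ be the set of $e_1\in\mathcal B$ for which some $\vartheta'\in\Theta$ has $\mu'=\mu$ on $\Gamma$ and $|\eta'-\eta|\ge1/j$ on $Q$. It is closed because $\Theta$ is compact. Countably many such sets cover all failures of (R2).

Let $e_1\in\mathcal B_{Q,j}$, with witness $\vartheta'$. On $Q$ we have $\omega_1'=(m_1-\lambda_1')/\Delta_1'$, so $\omega_1'$ and $\zeta_1'$ are Lipschitz functions of $\Lambda_1'$. Subtracting the two versions of (2) gives
$$e_1(\omega_1-\omega_1')+(1-e_1)(\zeta_1-\zeta_1')=0 .$$
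The two differences thus have opposite signs. Their absolute values have a sum of order at least $1/j$, because $\eta=\operatorname{logit}\omega_1-\operatorname{logit}\zeta_1$. Therefore
$$
e_1=\frac{\zeta_1-\zeta_1'}{(\zeta_1-\zeta_1')-(\omega_1-\omega_1')}\quad\text{on }Q,
$$
with a denominator bounded away from zero. So $e_1|_Q$ is a Lipschitz function of $\Lambda_1'$ in supremum norm.

Up to the fixed offset $\eta_0$, the components of $\Lambda_1'$ are additive with bounded Hölder norm. Hence the restrictions to $Q$ of members of $\mathcal B_{Q,j}$ have entropy $O(\epsilon^{-\max(d_A,d_C)/\beta})$. The restrictions of any Hölder ball have entropy of order at least $\epsilon^{-(d-1)/\beta}$, as one sees by placing disjoint bumps along $Q$.

Since $d-1>\max(d_A,d_C)$, the set $\mathcal B_{Q,j}$ contains no ball. By Baire's theorem, (R2) holds on a dense subset of $\mathcal B$. ∎

### S2.4 The proof of Theorem 2(b) and (c)

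Let $\mathcal D(\vartheta,\vartheta')=\max_z\|(e_z',m_z')-(e_z,m_z)\|_{\mathcal X_z}$. Decoding by (1) and (2) is Lipschitz because $|\Delta_z|\ge1/M$. Thus
$$
\|\vartheta'-\vartheta\|_{\mathcal X}\lesssim\max_z\|\Lambda_z'-\Lambda_z\|_{\mathcal X}+\mathcal D(\vartheta,\vartheta'). \tag{S3}
$$
Under a crossing rule, Lemmas S1 and S2 now give $\|\vartheta'-\vartheta\|_{\mathcal X}\lesssim \mathcal D(\vartheta,\vartheta')$ for all $\vartheta$ near a point of $\Theta_{\rm reg}$ and all $\vartheta'\in\Theta$. This proves (b).

For the linear rule, write again $a=(t,a')$ and $c=(u,c')$.

**Lemma S5.** *Let $\beta>1$ and $\vartheta^\circ\in\Theta_{\rm reg}$. Let $(p,\vartheta)$ and $(\tilde p,\tilde\vartheta)$ satisfy Assumptions 2 and 3, with $\|\vartheta-\vartheta^\circ\|_\Gamma$ and $\delta=\|q-\tilde q\|_\Gamma$ sufficiently small. For each $z$ there is $\phi:[0,1]\to\mathbb R^3$, of bounded Hölder norm, such that uniformly*
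$$
\Lambda_z-\tilde\Lambda_z=\phi(t)-\phi(u)+O(\delta), \tag{S4}
$$
$$
\phi(s)=\int_{1/2}^{s}\!\iint B\,\partial_t(q-\tilde q)\big|_{t=u}\,da'\,dc'\,du+O(\delta). \tag{S5}
$$
*Here $B(u,a',c')$ is a bounded $3\times5$ matrix that depends only on $z$ and $(\tilde p,\tilde\vartheta)$.*

*Proof.* Lemma S2 gives $\vartheta-\tilde\vartheta=O(\delta)$ on $\Gamma$. Write $\Lambda_z-\tilde\Lambda_z=f(t,a')+h(u,c')$, so that $f(t,a')+h(t,c')=O(\delta)$. Let $\bar f(t)=\int f(t,a')\,da'$. Averaging over $a'$ gives $h(t,c')=-\bar f(t)+O(\delta)$, and then $f(t,a')=\bar f(t)+O(\delta)$. This is (S4) with $\phi=\bar f-\bar f(1/2)$.

Express $\lambda_z+\Delta_z\Omega(e_z,e_{1-z},\eta)-m_z$ as a smooth function $\Phi(q,\Lambda_z)$. It vanishes on $\mathcal X$ under both parameters. Differentiating in $t$ gives
$$w_z\cdot\partial_t\Lambda_z+\nabla_q\Phi\cdot\partial_tq=0,$$
and the same identity with tildes. On $\Gamma$ the coefficients of these two identities differ by $O(\delta)$. All first derivatives are bounded because $\beta>1$. Subtracting,
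$$
\tilde w_z\cdot\partial_tf(t,a')=-\nabla_q\tilde\Phi\cdot\partial_t(q-\tilde q)+O(\delta)\quad\text{on }\Gamma. \tag{S6}
$$

Let $W(t,a')=\int\tilde w_z\tilde w_z^{\mathrm T}\,dc'$. This matrix is uniformly invertible. By continuity and compactness, it suffices to check invertibility with $w_z^\circ$ in place of $\tilde w_z$. Suppose a unit vector were orthogonal to $w_z^\circ(t,a',c')$ for all $c'$. Its product with a narrowing bump function of $a$, centered at $(t,a')$, would violate (R1).

Multiply (S6) by $W^{-1}\tilde w_z$ and integrate over $c'$. The left side becomes $\partial_tf(t,a')$. Integrating over $a'$ and $t$ gives (S5), with $B=-W^{-1}\tilde w_z(\nabla_q\tilde\Phi)^{\mathrm T}$. ∎

Now let $\beta>1$ and $\vartheta\in\Theta_{\rm reg}$, and suppose $\mathcal D(\vartheta,\tilde\vartheta)=0$. Take $\tilde p=p$. Then $\delta=0$, and each component of $q-\tilde q$ vanishes on at least one side of $\Gamma$. Its derivative is continuous, so it vanishes on $\Gamma$. Lemma S5 gives $\Lambda_z=\tilde\Lambda_z$, and (S3) gives $\vartheta=\tilde\vartheta$. The case $\beta\le1$ is proved in Section S3.2. ∎

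## S3 The proofs of Theorem 3 and Proposition 1

### S3.1 The upper bound

Let $b=(\log n/n)^{1/(2\beta+d)}$. For $x\in\mathcal X_z$, let $U_x$ be the intersection of $\mathcal X_z$ with the ball of radius $b$ about $x$. Let $k_x$ be the polynomial of degree less than $\beta$ such that $\int_{U_x}k_xP=P(x)$ for every polynomial $P$ of degree less than $\beta$. Condition (iv) and the polynomial sublevel bound give $\int_{U_x}P^2\gtrsim b^d\|P\|_{U_x}^2$. Taking $P=k_x$ shows that $|k_x|\lesssim b^{-d}$ on $U_x$.

The estimates in Step 1 are the averages of $R\,k_x(X)\mathbb I(X\in U_x)$ for $R=1,S,Y$. They have bias $O(b^\beta)$ and variance $O(1/(nb^d))$. The nets can be taken of polynomial size. By Bernstein's inequality, all errors on them are $O(\delta_n)$ with probability at least $1-1/n$.

On this event, the minimizer in Step 2 fits at least as well as the truth. The fitted and true functions vary by $O(1/n)$ between net points. Therefore
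$$\|\tilde p-p\|_{\mathcal X}+\mathcal D(\vartheta,\tilde\vartheta)\lesssim\delta_n .$$
For a crossing rule, Section S2.4 gives $\|\tilde\vartheta-\vartheta\|_{\mathcal X}\lesssim\delta_n$.

For the linear rule, condition on the first half, so that $B$ and $\tilde q$ are fixed. It remains to estimate the terms of (S5) that involve $q$.

Now let $b=n^{-1/(2\beta+1)}$. Choose a bounded function $k$, supported in $[0,1]$, with $\int y^lk(y)\,dy=\mathbb I(l=1)$ for integers $0\le l<\beta$. For each component $q_j$, choose a side of $\Gamma$ on which $q_j=p\,E(R_j\mid x)$ with $R_j\in\{1,S,Y\}$. Put $\iota_j=1$ for the exposed side and $\iota_j=-1$ for the other. Let $B_j$ be the $j$th column of $B$.

For $s\in[1/2,1-b]$, average the following over the second half:
$$
\sum_j\iota_j\,b^{-2}\,k\{\iota_j(A_1-C_1)/b\}\,B_j(C_1,A',C')\,R_j\,\mathbb I(1/2\le C_1\le s).
$$
For $s\in[b,1/2]$, use the interval $[s,1/2]$ and reverse the sign. By Taylor expansion in $t$, the expectation is the required integral of $B\,\partial_tq$, up to $O(b^{\beta-1})$.

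The summand is a fixed function with second moment $O(b^{-3})$, multiplied by the indicator of an interval. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) bounds the expected supremum of the random error by $O\{(nb^3)^{-1/2}\}$. Both errors are of order $n^{-(\beta-1)/(2\beta+1)}$. Subtracting the known integral of $B\,\partial_t\tilde q$ gives $\hat\phi$ with error $O_p(\rho_n)$ on $[b,1-b]$.

For $s<b$, put $N=\lceil\beta\rceil$ and
$$\hat\phi(s)=\sum_{i=1}^N(-1)^{i+1}\binom Ni\hat\phi(s+ib),$$
and proceed symmetrically near 1. The $N$th difference of $\phi$ with step $b$ is $O(b^\beta)$, so the error remains $O_p(\rho_n)$.

By (S4), $\|\hat\Lambda_z-\Lambda_z\|_{\mathcal X}=O_p(\rho_n)$. With probability tending to one, Step 4 is well defined and Lipschitz in its inputs. Finally, $\pi_g$ and $\tau$ are smooth functions of $\vartheta$. This proves (a). ∎

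### S3.2 The lower bounds

Take $Y$ binary and $p$ fixed. Given $(X,Z)$, the three possible values of $(S,Y)$ have probabilities that are bounded below and Lipschitz in $(e_Z,m_Z)$. So the Kullback–Leibler divergence of one observation is at most a constant times the mean squared difference in $(e_Z,m_Z)$.

*The rate $\delta_n$.* We have
$$\tau=e_1\lambda_1-e_0\lambda_0+\pi_{11}(\Delta_1-\Delta_0),$$
and $\pi_{11}$ increases in both $e_0$ and $e_1$. If $\Delta_1\ge\Delta_0$, then $\partial\tau/\partial e_1\ge\lambda_1>0$. Otherwise $\partial\tau/\partial e_0\le-\lambda_0<0$. So at $\vartheta^\circ$, one of these derivatives is bounded away from zero on a small cube.

Add to the corresponding $e_z$ one of $N\asymp b^{-d}$ disjoint bumps in this cube, of width $b=(\log n/n)^{1/(2\beta+d)}$ and height $kb^\beta$. For small $k$ and large $n$, these parameters lie in $\Theta_r$. Their effects are separated by a multiple of $\delta_n$. Their sample divergences from $\vartheta^\circ$ are $O(k^2nb^{2\beta+d})=O(k^2\log N)$, whatever the assignment. Theorem 2.5 of Tsybakov (2009) proves (c), and hence (b) for crossing rules.

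*A family that is visible only near the frontier.* Fix an interior parameter. Let $\chi$ be smooth, equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Take $j=0$ under either rule, or $j=1$ under the linear rule, so that $\sigma^j\in\mathcal L$. Keep $e_1,\lambda_0,\Delta_0,\Delta_1,\eta$, set
$$
\lambda_1'=\lambda_1+\epsilon\sigma^j,\qquad \omega_1'=\omega_1-\epsilon\,\sigma^j\chi(\sigma/b)/\Delta_1, \tag{S7}
$$
and define $e_0'$ by (2).

On $\mathcal X_1$, both $e_1$ and $m_1$ are unchanged. On $\mathcal X_0$, the pair $(e_0,m_0)$ changes only in the strip $-b<\sigma\le0$. The strip has volume $O(b)$, and the change there is $O(\epsilon b^j)$.

On the other hand,
$$e_0m_0=e_1\omega_1(\lambda_0+\Delta_0)+(1-e_1)\zeta_1\lambda_0$$
has a derivative in $\omega_1$ that is bounded away from zero. Hence
$$
\operatorname{sign}(\Delta_1)\,(\tau'-\tau)\gtrsim\epsilon\sigma^j\quad\text{on }\mathcal X_1, \tag{S8}
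$$
where the sign of $\Delta_1$ is constant on $\mathcal X$.

For $\beta>j$, we have $\|\sigma^j\chi(\sigma/b)\|_\beta\lesssim b^{j-\beta}$. Take $b=n^{-1/(2\beta+1)}$ and $\epsilon=kb^{\beta-j}$ with $k$ small. Starting from $\vartheta^\circ$, the perturbed parameter lies in $\Theta_r$ for large $n$. The sample divergence is $O(n\epsilon^2b^{2j+1})=O(k^2)$.

With $j=1$, inequality (S8) and Le Cam's two-point lemma give the lower bound $n^{-(\beta-1)/(2\beta+1)}$. This completes Theorem 3(b).

*Theorem 2(c) for $\beta\le1$.* Use (S7) with $j=1$, replacing $\sigma\chi(\sigma/b)$ by $\max(\sigma,0)$, which belongs to $\mathcal H^\beta$. For small $\epsilon$ the new parameter is in $\Theta$. The observed law is exactly unchanged, while $\tau'\ne\tau$ by (S8).

*Proposition 1.* Use $j=0$, so that $\epsilon=kn^{-\beta/(2\beta+1)}$. On $\mathcal X_0$ outside the strip, $\tau'-\tau=\epsilon e_1>0$.

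If $\Delta_1>0$, then by (S8) the average effect increases by an amount of order $\epsilon$, since the strip contributes only $O(\epsilon b)$. Le Cam's lemma gives the claim. If $\Delta_0>0$, exchange the roles of the two arms. ∎

**Restriction on Proposition 1.** If both revenue gaps are negative, the changes on the two sides of the frontier have opposite signs and might cancel. Proposition 1 is therefore proved, and asserted, only when $\Delta_1^\circ>0$ or $\Delta_0^\circ>0$, that is, when always buyers spend more than the other buyers in at least one arm. Theorems 2 and 3 need no sign condition.
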